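# A Short Proof of the Approximation Guarantee for Upgrading Diameter Constrained Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of shortening the edges of a network, at linear cost and within a budget, so that it contains a light Steiner tree of bounded diameter. The diameter is measured under a second weight function, which cannot be changed. Krumke, Marathe, Noltemeier, Ravi and Ravi gave a tricriteria approximation for this problem with factors logarithmic in the number of terminals. We give a short, self-contained proof of their theorem, with no loss in any constant. The algorithm is deterministic and uses no matchings. It repeatedly joins two cluster centers by a cheap short path and keeps the center of the larger cluster. We also give a short proof of their linear time guarantee for the bottleneck spanning tree problem with unit cost node upgrades.

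**Keywords:** Approximation Algorithms, Network Upgrading, Steiner Trees

## 1. Introduction and Motivation

A network improvement problem asks how to spend limited resources on an existing network so that it performs as well as possible. Suppose, for example, that an operator must connect some sites by a tree. Each link has a running cost, which investment can lower, and a propagation delay, which is fixed. The operator wants a low total running cost, subject to limits on the investment and on the delay across the tree.

Krumke et al. [12] showed that these three quantities can be approximated simultaneously within logarithmic factors. Their proof replaces each edge by a family of parallel edges and merges clusters in phases. Each phase solves shortest path problems with three criteria and a matching problem with two.

We show that two elementary facts suffice. First, among any $j\ge 2$ nodes of a tree of weight $W$, some two are joined by a tree path of weight at most $2W/j$. Second, a set of terminals can double in size only logarithmically many times.

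Sections 2 and 3 give the definitions. Section 4 states the results, and Section 5 compares the proofs with earlier ones. Section 6 proves the main theorem. Section 7 treats node upgrading.

## 2. Preliminaries and Upgrading Models

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, $m$ edges and maximum degree $\Delta$. All input numbers are nonnegative rationals written in binary. For an edge weight function $w$ and a subgraph $F$, we write $w(F)$ for the total weight of $F$. For a tree $T$, we write $\mathrm{dia}_w(T)$ for the largest weight of a path in $T$. A *Steiner tree* is a tree in $G$ containing a given set $K$ of $k$ *terminals*.

### 2.1. Edge Based Upgrading Model

Each edge $e$ has a length $\ell(e)$, a minimum length $\ell_{\min}(e)\le \ell(e)$ and a unit price $c_e$. A *reduction* $r$ chooses an amount $r(e)\in[0,\ell(e)-\ell_{\min}(e)]$ for each edge. The new lengths are $\ell-r$, and the *cost* of $r$ is $\sum_e c_e r(e)$.

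### 2.2. Node Based Upgrading Model

Each edge $e$ has three delays $d_0(e)\ge d_1(e)\ge d_2(e)$. Its delay is $d_i(e)$ when exactly $i$ of its endpoints are upgraded. Every upgrade has unit cost.

## 3. Problem Formulations and Notion of Approximation

**Definition 1 (Steiner tree upgrading).** We are given a graph as in Section 2.1, terminals $K$, a further edge weight function $d$, and bounds $D$ and $B$. A Steiner tree $T$ and a reduction $r$ are *feasible* if $\mathrm{dia}_d(T)\le D$ and $r$ costs at most $B$. The objective is to minimize $(\ell-r)(T)$.

**Definition 2 (Unit cost node upgrading).** We are given a graph as in Section 2.2 and a bound $D$. A node set is *feasible* if, once it is upgraded, the edges of delay at most $D$ contain a spanning tree. The objective is to minimize the size of the set.

In [12] these problems are called (Total Weight, Diameter, Edge-Upgrade, Steiner Tree) and (U-Node-Upgrade, Bottleneck, Spanning Tree). We write OPT for the optimal value of a feasible instance.

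**Definition 3 (Performance).** A polynomial time algorithm for Steiner tree upgrading has *performance* $(\alpha,\beta,\gamma)$ if it always does one of the following:

- It correctly reports that the instance is infeasible.
- It returns a Steiner tree $T$ with $\mathrm{dia}_d(T)\le\beta D$ and a reduction $r$ of cost at most $\gamma B$. If the instance is feasible, these also satisfy $(\ell-r)(T)\le\alpha\cdot\mathrm{OPT}$.

For node upgrading, performance $(\alpha,1)$ means correctly reporting infeasibility or returning a feasible set of size at most $\alpha\cdot\mathrm{OPT}$.

## 4. Summary of Results

Our main result, Theorem 1, implies Theorem 7 of [12]. Our Theorem 2 implies the other logarithmic guarantee of that paper, its Theorem 5. Table 1 lists the factors. The numerical gains are small, and the contribution lies in the proofs.

*Table 1. Performance factors for fixed $\varepsilon>0$. All algorithms are deterministic, and those for node upgrading run in linear time.*

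| Problem and criterion | Krumke et al. [12] | This paper |
|---|---|---|
| Steiner tree: length | $2(1+1/\varepsilon)\lceil\log_2 k\rceil$ | $2(1+1/\varepsilon)\log_2 k$ |
| Steiner tree: diameter | $2\lceil\log_2 k\rceil$ | $2\lfloor\log_2 k\rfloor$ |
| Steiner tree: budget | $2(1+\varepsilon)^2\lceil\log_2 k\rceil$ | $2(1+\varepsilon)\log_2 k$ |
| Unit cost node upgrading | $(5+4\ln\Delta,\,1)$ | $(4.5+3\ln\Delta,\,1)$ |

The only algorithms we use without proof are graph search and Dijkstra's algorithm.

## 5. Comparison with Related Work

The scheme of joining cluster centers by paths of bounded length, and then taking a shortest path tree, is due to Marathe et al. [14]. They treat the problem without upgrades, using rounds of minimum weight matchings and a lemma on pairing the nodes of a tree. The proof in [12] extends their method.

The closest earlier simplification, also without upgrades, is that of Hershkowitz and Huang [10]. They replace the matchings by rounds of random sampling and bound the expected load on each edge of an Euler tour of the optimal tree. Their guarantees hold with high probability and have unspecified constants. We use the same tour, but need only its cheapest segment between two centers, so there are no rounds and no probability estimates. Kapoor and Sarwat [11] avoid matchings by repeatedly computing and decomposing minimum spanning trees. Both [10] and [11] give tradeoffs between weight and diameter, which we do not pursue.

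Each ingredient of our proof has precedents.

- Joining one cheap pair at a time is used by Ahmed et al. [1] for multi-level Steiner trees and by Held and Perner [9] for cost-distance trees. Hajiaghayi, Kortsarz and Salavatipour [7] merge clusters of comparable size along paths of bounded length. They treat a more general problem than [14] and obtain larger factors.
- Keeping the center of the larger cluster is the classical rule of union by size [2]. A similar doubling argument bounds path lengths in the buy-at-bulk algorithm of Gholami and Hajiaghayi [5].
- Folding two sums into one weight, with the tradeoff $(1+1/\varepsilon,1+\varepsilon)$, comes from [14] and, for edge upgrades, from [3].
- Rounding weights to find constrained paths is the technique of Warburton [15] and Hassin [8].

Our contribution is the observation that joining cheap pairs under union by size gives the required diameter and loses only a factor $2\ln k$ in weight. The gap between $2\ln k$ and $2\log_2 k$ then pays for all rounding errors.

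We also avoid the path routine in Lemma 6 of [12]. As stated there, it meets two additive constraints exactly, although deciding whether such a path exists is NP-complete [4, Problem ND30]. In our path problems, one of the two bounds is a polynomially bounded integer.

For node upgrading we use the familiar method of first dominating and then connecting; see Guha and Khuller [6] for connected dominating sets, and [13] for upgrades with general node costs. The proof in [12] first handles instances in which no edge needs both endpoints upgraded. It then compares the optima of such subinstances with the global optimum. A single set cover instance for the whole graph makes this second stage unnecessary.

## 6. Upgrading for Constrained Steiner Trees

A single terminal is itself an optimal tree, so we assume $k\ge2$.

### 6.1. Algorithm Outline

We first ignore upgrades. Given nonnegative integer edge weights $w$ and an integer target $W$, the algorithm in Figure 1 looks for a tree of small $w$-weight and small $d$-diameter. In Section 6.3 we choose $w$ to account for both length and upgrading cost.

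The clusters always form a partition of $K$. A chosen path may pass through any nodes, including other centers, without changing their clusters.

> **Algorithm Greedy-Merge$(w,W)$**
>
> 1. Let $F=(K,\emptyset)$. Make each terminal the center of its own cluster.
> 2. For $j=k,k-1,\dots,2$:
>    - (a) Find a path $P$ in $G$ between two of the $j$ centers with $d(P)\le D$ and $w(P)\le 2W/j$. If there is none, **fail**.
>    - (b) Add $P$ to $F$ and unite the two clusters. Keep the center of the larger one, breaking ties arbitrarily.
> 3. In $F$, take a shortest path tree under $d$ rooted at the last center. Return the union $T$ of its paths from the root to the terminals.

*Figure 1. Merging clusters by size.*

### 6.2. Correctness and Performance Guarantee

**Lemma 1.** *Greedy-Merge can be run in time polynomial in $W$ and the input size. Moreover:*

*(i) It does not fail if some Steiner tree $T^*$ has $w(T^*)\le W$ and $\mathrm{dia}_d(T^*)\le D$.*

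*(ii) Whenever it does not fail, it returns a Steiner tree $T$ with $w(T)\le 2W\ln k$ and $\mathrm{dia}_d(T)\le 2\lfloor\log_2k\rfloor D$.*

**Proof.** (i) Walk around $T^*$, traversing each edge twice, and list the $j$ current centers in order of first visit. These visits cut the closed walk into $j$ segments, one of which has weight at most $2W/j$. That segment contains the path of $T^*$ between its two ends. This path has $d$-length at most $D$, so it qualifies in Step 2(a).

(ii) Follow a fixed terminal. Whenever the center of its cluster changes, the cluster at least doubles in size, and $F$ receives a path of $d$-length at most $D$ from the old center to the new one. Hence, in the final graph $F$, every terminal is within distance $\lfloor\log_2k\rfloor D$ of the last center. Thus $T$ is a Steiner tree with all its nodes within that distance of the root, which gives the diameter bound. Finally,
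$$w(T)\le w(F)\le\sum_{j=2}^k\frac{2W}{j}\le 2W\ln k .$$

It remains to implement Step 2(a). Form a digraph on the pairs $(v,i)$, where $v\in V$ and $i$ is an integer with $0\le i\le 2W/j$. For each edge $e=uv$, in both directions, include every arc $(u,i)\to(v,i+w(e))$ that stays in this range, and give it length $d(e)$. A qualifying path from $x$ to $y$ exists exactly when some $(y,i)$ is within distance $D$ of $(x,0)$, since removing cycles from a walk increases neither weight. So it suffices to run Dijkstra's algorithm from $(x,0)$ for each center $x$. □

### 6.3. Incorporating the Upgrades

**Theorem 1.** *For every fixed $\varepsilon>0$, Steiner tree upgrading with linear costs and $k$ terminals has a deterministic polynomial time algorithm with performance*
$$\bigl(\,2(1+1/\varepsilon)\log_2k,\;\;2\lfloor\log_2k\rfloor,\;\;2(1+\varepsilon)\log_2k\,\bigr).$$

**Proof.** By scaling $\ell$, $\ell_{\min}$ and $B$ together, we may assume that $\ell$ and $\ell_{\min}$ are integral. We may also assume $B>0$. Indeed, if $B=0$, set $\ell_{\min}(e)=\ell(e)$ wherever $c_e>0$. This leaves exactly the reductions of cost zero, and we may then put $B=1$.

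*One trial.* Given a guess $L>0$ for OPT, define
$$\varphi_e(t)=\frac{\ell(e)-t}{(1+1/\varepsilon)L}+\frac{c_e\,t}{(1+\varepsilon)B},\qquad 0\le t\le \ell(e)-\ell_{\min}(e).$$
This function is affine, so it attains its minimum at an endpoint of the interval. Let $r(e)$ be such an endpoint. Run Greedy-Merge with
$$w(e)=\lceil 5n\,\varphi_e(r(e))\rceil,\qquad W=6n .$$

Suppose that the instance has an optimal solution $(T^*,r^*)$ and that $L\ge\mathrm{OPT}$. Then
$$\sum_{e\in T^*}\varphi_e(r(e))\le\sum_{e\in T^*}\varphi_e(r^*(e))\le\frac1{1+1/\varepsilon}+\frac1{1+\varepsilon}=1 .$$
Since $T^*$ has fewer than $n$ edges, $w(T^*)\le 6n$. By Lemma 1(i), the trial succeeds.

Now consider any successful trial, whether or not the instance is feasible. By Lemma 1(ii), its tree $T$ has the claimed diameter, and
$$\sum_{e\in T}\varphi_e(r(e))\le \frac{w(T)}{5n}\le 2.4\ln k .$$
Both terms of $\varphi_e$ are nonnegative, so
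$$(\ell-r)(T)\le 2.4(1+1/\varepsilon)L\ln k,\qquad \sum_{e\in T}c_er(e)\le 2.4(1+\varepsilon)B\ln k. \tag{1}$$

*Choosing the guess.* Start with $L=1/(3k(1+1/\varepsilon))$ and multiply $L$ by $1.2$ after each failure. If a trial with $L\ge\ell(G)$ fails, report infeasibility. This is correct, because a feasible instance has $\mathrm{OPT}\le\ell(G)$. At the first success, return $T$ and $r$, with $r$ set to zero outside $T$. There are polynomially many trials, and each takes polynomial time since $W=6n$.

The cost of the returned reduction is bounded in (1). For the length, assume that the instance is feasible. If the very first trial succeeded, then by (1) the integer $(\ell-r)(T)$ is less than $1$, and so it is $0$. Otherwise the trial at $L/1.2$ failed. Then $L<1.2\cdot\mathrm{OPT}$, and
$$(\ell-r)(T)\le 2.88\,(1+1/\varepsilon)\ln k\cdot\mathrm{OPT}.$$
Since $2.4\ln 2<2.88\ln2<2$, the stated factors follow. These inequalities are strict, so an irrational $\varepsilon$ can be replaced in the algorithm by a nearby rational. □

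## 7. Approximation Algorithm for Unit Cost Node Upgrading

Edges with $d_2(e)>D$ are never usable, so we delete them. The instance is feasible exactly when the remaining graph is connected, and we assume that it is.

Call the components of $(V,\{e:d_0(e)\le D\})$ *clusters*. A node $v$ *covers* its own cluster and the cluster of every neighbor $u$ with $d_1(uv)\le D$. Thus a node covers at most $\Delta+1$ clusters.

> **Algorithm Cover-and-Connect**
>
> 1. If there is only one cluster, return $\emptyset$.
> 2. Starting from $S=\emptyset$, repeatedly add to $S$ a node that covers the most uncovered clusters, until all are covered. Upgrade $S$.
> 3. Join the components formed by the edges of delay at most $D$, using as few further edges as possible. Return $S$ together with both endpoints of each such edge.

*Figure 2. Node upgrading with unit costs.*

**Theorem 2.** *For unit cost node upgrading on graphs of maximum degree $\Delta\ge1$, Cover-and-Connect has performance $(4.5+3\ln\Delta,\,1)$ and can be run in time $O(n+m)$.*

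**Proof.** The output is feasible by construction, and it is optimal if there is only one cluster. Suppose there are at least two, and let $S^*$ be an optimal set.

The set $S^*$ covers every cluster $C$. Indeed, after $S^*$ is upgraded, some edge $uv$ with $u\in C$ and $v\notin C$ has delay at most $D$, whereas $d_0(uv)>D$. So either $u\in S^*$, or else $v\in S^*$ and $d_1(uv)\le D$.

We next recall the standard analysis of greedy covering [2]. When a chosen node covers $g$ new clusters, charge $1/g$ to each of them. Order the clusters that a node $v\in S^*$ covers by the time at which they are charged. When the $i$th from last is charged, $v$ offers at least $i$ new clusters, so that charge is at most $1/i$. Summing over $S^*$ gives
$$|S|\le\Bigl(1+\frac12+\dots+\frac1{\Delta+1}\Bigr)\mathrm{OPT}\le(1.5+\ln\Delta)\,\mathrm{OPT}.$$

After Step 2, every cluster is connected to a node of $S$ by edges of delay at most $D$. Hence Step 3 starts with at most $|S|$ components and adds at most $2(|S|-1)$ nodes. The output therefore has at most $3|S|-2\le(4.5+3\ln\Delta)\,\mathrm{OPT}$ nodes.

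The preprocessing and Steps 1 and 3 take linear time by graph search. For Step 2, keep the nodes in doubly linked buckets indexed by the number of uncovered clusters they cover. There are at most $n+2m$ pairs of a node and a cluster it covers, and each pair causes one decrement. The index of the highest nonempty bucket never increases. So this step also takes time $O(n+m)$. □
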